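# A short proof of Pontryagin's principle for state constrained integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Pontryagin principle of Bonnans and de la Vega for Volterra integral equations with running and initial-final state constraints. The hypotheses are theirs: smooth data, a Lipschitz kernel, a closed convex end point constraint set, and a bounded measurable control that is locally optimal in the $L^1$ norm. We minimize a quadratic penalty over a compact set of finite dimension and then take one limit of the multipliers. Ekeland's principle, the renorming of the space of continuous functions and the linearized state equation are not needed.

**Key-words:** Optimal control, integral equations, state constraints, Pontryagin's principle, needle variations, penalization.

## 1 Introduction

Volterra integral equations describe controlled systems with memory. Bonnans and de la Vega [3] proved Pontryagin's principle for such systems under running and initial-final state constraints, and their paper surveys the earlier work. They renorm the space of continuous functions to make the distance to the nonpositive cone differentiable, apply Ekeland's principle to controls with values in a compact set, and linearize the state equation. A first limit removes the penalty, and a second removes the bound on the controls. Moon [10] treats singular kernels, again with Ekeland's principle and distance functions. Bourdin [5] gives a detailed account of this method for differential equations.

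For differential equations one can also reduce the problem to finite dimension, taking as unknowns the widths of finitely many needle variations. See Arutyunov and Vinter [2], Korytowski [8], and Dmitruk and Osmolovskii [6]. Finite dimensional reductions that allow running constraints are due to Shvartsman [12] and, through a change of time, to Dmitruk and Osmolovskii [7]. Ordinary needles meet two obstacles here. For a measurable control, the final state need not be a $C^1$ function of the widths. Moreover, the first variation of the state jumps at the time of the needle, where the multiplier of a running constraint may have an atom.

The contribution of this paper is a proof of the full theorem of [3] in which nothing is differentiated with respect to a width. We cut the time interval into finitely many sets on which time and the optimal control are almost constant, put needles in all of them, and minimize a quadratic penalty. Enlarging a needle shows that an approximate Hamiltonian inequality holds at *one point* of the set that carries it. This is enough, since almost every time is a limit of such points, along which the control converges too.

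Besides calculus and integration, we use the contraction principle, the existence of a minimum on a compact subset of a Euclidean space, and the weak\* sequential compactness of bounded sets of measures on $[0,T]$. The tools dropped from [3] are not replaced by a multiplier rule, a separation theorem, Brouwer's theorem, a relaxation theorem or the Lebesgue differentiation theorem.

Several ingredients are borrowed. The penalization is that of McShane's proof of the Lagrange multiplier rule [9], and integral penalties for running constraints are classical, see e.g. Arutyunov [1]. Needles carried by a set along which the control is approximately continuous are suggested, but not pursued, in [6, Remark 4]. Lemma 3.3 is an increment formula in the tradition of Rozonoer [11], and the integration by parts behind it appears for integral equations in Bonnans, de la Vega and Dupuis [4, proof of Lemma 9].

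Section 2 states the problem and the theorem, section 3 contains the proof, and section 4 comments on its scope.

We write $|\cdot|$ for Euclidean norms, $P_Z$ for the projection onto a closed convex set $Z$, and $z_+$ for the componentwise positive part of $z$. Dual variables are row vectors, and $\mathbb R^{n*}$ is the space of row vectors of length $n$.

## 2 Setting and statement of the principle

### 2.1 Setting

The problem is

$$
(P)\qquad
\begin{cases}
\text{Min } J(u,y):=\displaystyle\int_0^T \ell(u_t,y_t)\,dt+\phi(y_0,y_T);\\[1mm]
\text{(i)}\quad y_t=y_0+\displaystyle\int_0^t f(t,s,u_s,y_s)\,ds,\quad t\in[0,T];\\[1mm]
\text{(ii)}\quad g(y_t)\le 0,\quad t\in[0,T];\\[1mm]
\text{(iii)}\quad \Phi(y_0,y_T)\in K,
\end{cases}
$$

with $u\in L^\infty(0,T,\mathbb R^m)$ and $y\in W^{1,\infty}(0,T,\mathbb R^n)$. As in [3], the functions $\ell,\phi,f,g,\Phi$ are $C^\infty$, with values in $\mathbb R,\mathbb R,\mathbb R^n,\mathbb R^{n_g},\mathbb R^{n_\Phi}$ respectively, $f$ is Lipschitz, and $K$ is nonempty, closed and convex. The derivative of $f$ in its first argument is written $D_\tau f$.

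A pair $x=(u,y)$ satisfying (i) is a *trajectory*. It is *feasible* if (ii) and (iii) hold as well. For two trajectories we set

$$d(x,x'):=\|u-u'\|_1+|y_0-y_0'|.$$

A feasible $\bar x=(\bar u,\bar y)$ is a *local solution in the $L^1$ norm* if $J(\bar x)\le J(x)$ for all feasible $x$ with $d(x,\bar x)$ small enough.

### 2.2 Statement of the principle

The Hamiltonian and the end points Lagrangian are

$$H[\alpha,p](t,u,y):=\alpha\ell(u,y)+p_tf(t,t,u,y)+\int_t^T p_sD_\tau f(s,t,u,y)\,ds,$$

$$\Phi[\alpha,\Psi](y_0,y_T):=\alpha\phi(y_0,y_T)+\Psi\Phi(y_0,y_T).$$

Functions of bounded variation may jump at $0$ and $T$, and their outer values carry the subscripts $0-$ and $T+$. Let $\mathcal M$ be the space of such functions $\eta$ with values in $\mathbb R^{n_g*}$ and $\eta_{T+}=0$. We identify $\eta$ with the measure $d\eta$ on $[0,T]$, and $\|\eta\|$ is the sum of the total variations of its components.

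**Definition 2.1.** A feasible $(\bar u,\bar y)$ is a *Pontryagin extremal* if there are $\alpha\ge0$, $\eta\in\mathcal M$, $\Psi\in\mathbb R^{n_\Phi*}$ and an $\mathbb R^{n*}$-valued function $p$ of bounded variation that satisfy the costate equation

$$-dp_t=D_yH[\alpha,p](t,\bar u_t,\bar y_t)\,dt+d\eta_t\,g'(\bar y_t),\qquad p_{T+}=D_{y_T}\Phi[\alpha,\Psi](\bar y_0,\bar y_T),\tag{1}$$

its initial condition

$$p_{0-}+D_{y_0}\Phi[\alpha,\Psi](\bar y_0,\bar y_T)=0,\tag{2}$$

the nontriviality, complementarity and transversality conditions

$$\alpha+\|\eta\|+|\Psi|>0,\tag{3}$$

$$d\eta\ge0,\qquad\int_{[0,T]}d\eta_t\,g(\bar y_t)=0,\tag{4}$$

$$\Psi\,(w-\Phi(\bar y_0,\bar y_T))\le0\quad\text{for all }w\in K,\tag{5}$$

and, for a.a. $t$, the Hamiltonian inequality

$$H[\alpha,p](t,\bar u_t,\bar y_t)\le H[\alpha,p](t,v,\bar y_t)\quad\text{for all }v\in\mathbb R^m.\tag{6}$$

**Theorem 2.2** (Bonnans and de la Vega [3, Theorem 2.2]). *Under the hypotheses of section 2.1, if $(\bar u,\bar y)$ is a local solution of $(P)$ in the $L^1$ norm, then it is a Pontryagin extremal.*

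## 3 Proof of the principle

Fix a local solution $\bar x=(\bar u,\bar y)$ and a bounded Borel representative of $\bar u$. We look for a multiplier in

$$S:=\{\lambda=(\alpha,\eta,\Psi):\ \alpha\ge0,\ d\eta\ge0,\ \alpha+\|\eta\|+|\Psi|=1\}.$$

Convergence in $S$ is understood in the weak\* sense for $d\eta$. The set $S$ is sequentially compact, because the norm of a nonnegative measure is the integral of the constant $1$, and so passes to weak\* limits.

### 3.1 Study of the state and costate equations

The first two lemmas are standard, and we prove them for completeness.

**Lemma 3.1.** *A bounded measurable control and an initial state determine a unique trajectory. There is a constant $C$ such that any two trajectories satisfy $\|y-y'\|_\infty\le C\,d(x,x')$.*

*Proof.* Let $L_f\ge1$ be a Lipschitz constant of $f$. For given $(u,y_0)$, the right-hand side of (i) is a contraction of ratio $1/2$ on continuous functions with the norm $\max_t e^{-2L_ft}|y_t|$. Passing to $(u',y_0')$ moves this map by at most $L_f\,d(x,x')$, and hence moves its fixed point by at most twice as much. Writing $f(t,s,\cdot)=f(s,s,\cdot)+\int_s^tD_\tau f(\tau,s,\cdot)\,d\tau$ in (i) shows that $y$ is Lipschitz, with

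$$\dot y_t=f(t,t,u_t,y_t)+\int_0^tD_\tau f(t,s,u_s,y_s)\,ds.\tag{7}$$

□

Costates will always be taken along $\bar x$. We use their left continuous versions, with $p_0=p_{0-}$.

**Lemma 3.2.** *For $\lambda\in S$, equation (1) has a unique solution $p$, which is bounded uniformly in $\lambda$. Set*

$$r_\lambda:=p_{0-}+D_{y_0}\Phi[\alpha,\Psi](\bar y_0,\bar y_T),\qquad h_\lambda(t,v):=H[\alpha,p](t,v,\bar y_t).$$

*If $\lambda_\nu\to\lambda$ in $S$, then $r_{\lambda_\nu}\to r_\lambda$. If moreover $(t_\nu,v_\nu)\to(t,v)$ and $t$ is not an atom of $d\eta$, then $h_{\lambda_\nu}(t_\nu,v_\nu)\to h_\lambda(t,v)$.*

*Proof.* The integral form of (1) is $p=b+\Gamma p$, where

$$b_t:=D_{y_T}\Phi[\alpha,\Psi](\bar y_0,\bar y_T)+\alpha\int_t^TD_y\ell(\bar u_s,\bar y_s)\,ds+\int_{[t,T]}d\eta_s\,g'(\bar y_s),$$

$$(\Gamma p)_t:=\int_t^TD_yH[0,p](s,\bar u_s,\bar y_s)\,ds.$$

The linear operator $\Gamma$ is independent of $\lambda$, and $|(\Gamma p)_t|\le c\int_t^T|p_s|\,ds$ for some $c$. By induction, $|(\Gamma^jp)_t|\le c^j(T-t)^{j-1}\|p\|_1/(j-1)!$. Thus $W:=\sum_{j\ge1}\Gamma^j$ is bounded from $L^1$ to the continuous functions, and the unique solution is $p=b+Wb$. Like $b$, it is bounded uniformly in $\lambda$. It has bounded variation since $b$ and $\Gamma p$ do.

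Let $\lambda_\nu\to\lambda$. Then $b^\nu_0\to b_0$. Also $b^\nu_{t_\nu}\to b_t$ if $t_\nu\to t$ and $t$ is not an atom. To see this, replace the indicators of $[t_\nu,T]$ and $[t,T]$ by one continuous function, with values in $[0,1]$, that agrees with the latter outside $I:=[t-\sigma,t+\sigma]$. For large $\nu$ the errors are bounded by a constant times the masses of $I$. These are small with $\sigma$, since $\limsup_\nu d\eta_i^\nu(I)\le d\eta_i(I)$ for the closed set $I$.

By dominated convergence $b^\nu\to b$ in $L^1$, so $Wb^\nu\to Wb$ uniformly. Hence $p^\nu_0\to p_0$, $p^\nu_{t_\nu}\to p_t$, and $p^\nu\to p$ in $L^1$. Both assertions follow. □

The next lemma expresses, in terms of $r_\lambda$ and $h_\lambda$, the increments of the Lagrangian

$$L_\lambda(x):=\alpha J(x)+\int_{[0,T]}d\eta_t\,g(y_t)+\Psi\Phi(y_0,y_T).$$

**Lemma 3.3.** *Let $x,x'$ be trajectories whose controls and initial states are bounded by $R$, and let $\rho:=d(x,\bar x)+d(x',\bar x)$. Then, for $\lambda\in S$,*

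$$L_\lambda(x')-L_\lambda(x)=r_\lambda(y_0'-y_0)+\int_0^T\big(h_\lambda(t,u'_t)-h_\lambda(t,u_t)\big)\,dt+O\big(\rho\,d(x,x')\big),$$

*where the constant in $O$ depends only on $R$, $\bar x$ and the data of $(P)$.*

*Proof.* Write $H$ for $H[\alpha,p]$ and $G$ for $\Phi[\alpha,\Psi]$. By (7), Fubini's theorem and integration by parts,

$$\int_0^T\big(H(t,u_t,y_t)-\alpha\ell(u_t,y_t)\big)\,dt=\int_0^Tp_t\dot y_t\,dt=p_{T+}y_T-p_{0-}y_0-\int_{[0,T]}dp_t\,y_t.$$

Substituting (1) gives the identity

$$
\begin{aligned}
L_\lambda(x)-r_\lambda y_0-\int_0^Th_\lambda(t,u_t)\,dt={}&\int_0^TE(t,u_t,y_t)\,dt+\int_{[0,T]}d\eta_t\big(g(y_t)-g'(\bar y_t)y_t\big)\\
&+\big(G(y_0,y_T)-G'(\bar y_0,\bar y_T)(y_0,y_T)\big),
\end{aligned}\tag{8}
$$

where $E(t,v,z):=H(t,v,z)-H(t,v,\bar y_t)-D_yH(t,\bar u_t,\bar y_t)z$.

We show that each of the three terms on the right changes by $O(\rho\,d(x,x'))$ from $x$ to $x'$. By lemma 3.1, $y$ and $y'$ are within $O(\rho)$ of $\bar y$ and within $O(d(x,x'))$ of each other. The claim follows for the last two terms by the mean value theorem, since the smooth functions in parentheses have zero derivative at the reference state.

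For the first term, the second derivatives of $H(t,\cdot,\cdot)$ are bounded on bounded sets, uniformly in $t$ and $\lambda$. Thus $D_vE=O(|z-\bar y_t|)$ and $D_zE=O(|v-\bar u_t|+|z-\bar y_t|)$. Changing first the state and then the control, we obtain

$$E(t,u'_t,y'_t)-E(t,u_t,y_t)=O\big((|u_t-\bar u_t|+\rho)\,d(x,x')+\rho\,|u_t'-u_t|\big).$$

Integration over $[0,T]$ ends the proof. □

### 3.2 A penalized problem in finite dimension

We first prove an approximate form of the principle.

**Proposition 3.4.** *Let $\varepsilon>0$ and let $V\subset\mathbb R^m$ be finite and nonempty. There is $\lambda\in S$ such that*

$$|r_\lambda|\le\varepsilon,\qquad\int_{[0,T]}d\eta_t\,g(\bar y_t)\ge-\varepsilon,\qquad\sup_{w\in K}\Psi\,(w-\Phi(\bar y_0,\bar y_T))\le\varepsilon,\tag{9}$$

*and such that, for a.a. $t$ and every $v\in V$, some $s\in[0,T]$ satisfies*

$$|s-t|+|\bar u_s-\bar u_t|\le\varepsilon,\qquad h_\lambda(s,\bar u_s)\le h_\lambda(s,v)+\varepsilon.\tag{10}$$

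*Proof.* a) *The variations.* Take the preimages of the cubes of a fine grid under the bounded map $t\mapsto(t,\bar u_t)$. They partition $[0,T]$ into finitely many Borel cells, and any two points of a cell satisfy the first inequality in (10). Discard the null cells. Cut each remaining cell into pieces of positive measure, one labelled by each element of $V$.

Let $A_1,\dots,A_q$ be all the pieces and $v_1,\dots,v_q$ their labels. For $0\le\sigma\le\operatorname{meas}A_j$, let $A_j(\sigma)$ be the smallest set of the form $A_j\cap[0,t)$ that has measure $\sigma$. This definition and the cutting are possible because $t\mapsto\operatorname{meas}(A\cap[0,t))$ is continuous for every Borel set $A$.

For $0<\delta\le\min(1,\min_j\operatorname{meas}A_j)$, consider the compact set

$$B:=\{\xi=(a,\theta)\in\mathbb R^n\times\mathbb R_+^q:\ |\xi|\le\delta\}.$$

Let $x^\xi$ be the trajectory with initial state $\bar y_0+a$ whose control equals $v_j$ on $A_j(\theta_j)$ for each $j$, and $\bar u$ elsewhere. These controls and initial states are bounded independently of $\delta$, and

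$$x^0=\bar x,\qquad d(x^\xi,x^{\xi'})\le C|\xi-\xi'|.\tag{11}$$

Here and below, $C$ stands for constants that may depend on $V$ and the pieces, but not on $\delta$ or on the penalty parameter $k$. Take $\delta$ so small that $J(x^\xi)\ge J(\bar x)$ whenever $\xi\in B$ and $x^\xi$ is feasible.

b) *The multiplier.* The penalty

$$Q(x):=\frac12\int_0^T|g(y_t)_+|^2\,dt+\frac12\operatorname{dist}(\Phi(y_0,y_T),K)^2$$

vanishes exactly on feasible trajectories, since states are continuous. By (11) and lemma 3.1, the functions

$$F_k(\xi):=J(x^\xi)+kQ(x^\xi)+|\xi|^2,\qquad k=1,2,\dots,$$

are continuous on $B$. The relatively open sets $\{F_k>J(\bar x)\}$ increase with $k$ and cover $B\setminus\{0\}$. One of them therefore contains the compact set $\{\xi\in B:|\xi|=\delta\}$. Fix this $k$ and a minimizer $\xi=(a,\theta)$ of $F_k$ on $B$. As $F_k(0)=J(\bar x)$, we have $|\xi|<\delta$.

Write $x=(u,y)$ for $x^\xi$, and set $\pi:=P_K(\Phi(y_0,y_T))$. Define

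$$d\eta_t:=\alpha k\,g(y_t)_+^\top\,dt,\qquad\Psi:=\alpha k\,(\Phi(y_0,y_T)-\pi)^\top,$$

with $\alpha\in(0,1]$ chosen so that $\lambda:=(\alpha,\eta,\Psi)\in S$. Then $\int d\eta_t\,g(y_t)\ge0$, and $\Psi(w-\pi)\le0$ for all $w\in K$. We have $\|y-\bar y\|_\infty\le C\delta$, and so $|\pi-\Phi(\bar y_0,\bar y_T)|\le C\delta$ because $P_K$ is nonexpansive. Hence the last two inequalities of (9) hold with $C\delta$ in place of $\varepsilon$.

c) *Use of minimality.* For a nonempty closed convex set $Z$, expanding the square in $\operatorname{dist}(z',Z)^2\le|z'-P_Zz|^2$ gives

$$\tfrac12\operatorname{dist}(z',Z)^2-\tfrac12\operatorname{dist}(z,Z)^2\le(z-P_Zz)^\top(z'-z)+\tfrac12|z'-z|^2.$$

Apply this with $Z=\mathbb R_-^{n_g}$ and with $Z=K$. For $\xi'=(a',\theta')\in B$, with trajectory $x'=(u',y')$, we get

$$0\le\alpha\big(F_k(\xi')-F_k(\xi)\big)\le L_\lambda(x')-L_\lambda(x)+Ck|\xi'-\xi|^2+2\delta|\xi'-\xi|.$$

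If $|\xi'-\xi|\le\delta/k$, lemma 3.3 and (11) turn this into

$$r_\lambda(a'-a)+\int_0^T\big(h_\lambda(s,u'_s)-h_\lambda(s,u_s)\big)\,ds\ \ge\ -C\delta\,|\xi'-\xi|.\tag{12}$$

Since $|\xi|<\delta$, we may move $a$ alone slightly in any direction, and (12) yields $|r_\lambda|\le C\delta$.

We may also increase $\theta_j$ alone by a small $\sigma>0$. The control then changes from $\bar u$ to $v_j$ on a subset of $A_j$ of measure $\sigma$. By (12), the mean of $h_\lambda(s,v_j)-h_\lambda(s,\bar u_s)$ over this subset is at least $-C\delta$. Consequently

$$h_\lambda(s_j,\bar u_{s_j})\le h_\lambda(s_j,v_j)+C\delta\quad\text{for some }s_j\in A_j.$$

The constants do not depend on $\delta$, so we can choose it with $C\delta\le\varepsilon$ throughout. This proves (9). For $t$ outside the null cells and $v\in V$, let $A_j$ be the piece labelled $v$ in the cell of $t$. Then $s=s_j$ satisfies (10). □

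*Proof of theorem 2.2.* Let $(v^i)_{i\ge1}$ be dense in $\mathbb R^m$. Let $\lambda_\nu$ be given by proposition 3.4 for $\varepsilon=1/\nu$ and $V=\{v^1,\dots,v^\nu\}$. Along a subsequence, $\lambda_\nu\to\lambda\in S$. Thus (3) holds, and we let $p$ be the solution of (1) associated with $\lambda$.

Pass to the limit in (9), using lemma 3.2. This gives (2), (5) and $\int d\eta_t\,g(\bar y_t)\ge0$. The last inequality implies (4), since $d\eta\ge0$ and $g(\bar y_t)\le0$.

Almost every $t$ is not an atom of $d\eta$ and lies outside the exceptional null sets of proposition 3.4 for all $\nu$. Fix such a $t$ and an index $i$. By (10), for $\nu\ge i$ there are times $s_\nu$ with

$$(s_\nu,\bar u_{s_\nu})\to(t,\bar u_t),\qquad h_{\lambda_\nu}(s_\nu,\bar u_{s_\nu})\le h_{\lambda_\nu}(s_\nu,v^i)+1/\nu.$$

Lemma 3.2 gives $h_\lambda(t,\bar u_t)\le h_\lambda(t,v^i)$. Since the $v^i$ are dense and $h_\lambda(t,\cdot)$ is continuous, (6) follows. □

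## 4 Conclusion

We have derived the principle of [3], under its original hypotheses, from an increment formula and a minimization in finite dimension. The varied controls take only the values of $\bar u$ and finitely many of the $v^i$. The proof therefore also covers an additional constraint $u_t\in U$ a.e., for an arbitrary nonempty $U\subset\mathbb R^m$: taking the $v^i$ dense in $U$ gives (6) for all $v\in U$. This includes the case of compact $U$, which is Theorem 3.3 of [3].

The smoothness of the kernel in its first variable is used in (7) and in the definition of the Hamiltonian. We have not examined whether the argument extends to the singular kernels of [10].
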